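# The Polynomial Learnability of Superpositions of Fermionic Gaussian States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of a state of $n$ fermionic modes that is a superposition of $k$ Gaussian (free-fermion) states, one would like to compute a description of it. For every fixed $k$ we do so, to error $\epsilon$ in trace norm, in time polynomial in $n$ and $1/\epsilon$. The components may be arbitrarily close to one another and their coefficients arbitrarily large. If the coefficients are polynomially bounded, the output is itself a superposition of $k$ Gaussian states. Both results hold for every mixed state supported on the span of $k$ Gaussian states.

We adapt the method of Moitra and Valiant for mixtures of Gaussian distributions. We find a window of scales that contains no distance between components, merge the components that are closer than the window, peel off the other clusters one at a time, and finish with a search in constant dimension. For fermions the window must open in rank as well as in norm, and merging must survive exact cancellation.

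## 1 Introduction

Given copies of an unknown quantum state, the task of tomography is to output a classical description of it. This takes exponential time in general, so one asks which physically meaningful families can be learned efficiently. For fermions the basic family is that of *Gaussian states*, which includes Slater determinants and BCS states. The standard step beyond it, in quantum chemistry and in classical simulation, is to superpose a few Gaussian states. Such superpositions can be simulated in polynomial time. We show that they can also be learned in polynomial time, for any fixed number of terms. We first define the model.

Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators on $\mathcal H=(\mathbb C^2)^{\otimes n}$, which are pairwise anticommuting Pauli operators. For $v\in\mathbb C^{2n}$ put $\gamma(v)=2^{-1/2}\sum_a v_a\gamma_a$. A unit vector $g\in\mathcal H$ is *Gaussian* if
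$$L_g=\{v:\gamma(v)g=0\}$$
has dimension $n$.

**Definition 1.** A density matrix $\rho$ has *Gaussian rank* at most $k$ if its support lies in the span of $k$ Gaussian states. Equivalently, $\rho$ is the reduced state on $\mathcal H$ of a unit vector
$$\Psi=\sum_{i=1}^k g_i\otimes c_i,\qquad g_i\text{ Gaussian},\quad c_i\in\mathbb C^k .$$
The *weight* of this representation is $\sum_i\|c_i\|$.

The definition covers all superpositions of $k$ Gaussian states. It also covers all mixtures of them, and these have weight at most $\sqrt k$.

### 1.1 A Brief History

Valiant [18] and Terhal and DiVincenzo [17] showed that free fermions can be simulated classically. Bravyi and Gosset [7] proved that quantum impurity models have low-energy states whose Gaussian rank does not depend on the size of the system. Cudby and Strelchuk [8] and Dias and König [9] developed Gaussian decompositions as a method for simulating interacting circuits.

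For $k=1$ the learning problem is well understood. A Gaussian state is determined by its two-point correlations, and Aaronson and Grewal [1], O'Gorman [16] and Bittel *et al.* [6] turned this into efficient algorithms.

The closest earlier result is due to Mele and Herasymenko [14]. They learn, in time $\mathrm{poly}(n,2^t,1/\epsilon)$, any state in which a Gaussian unitary can empty all but $t$ modes. This includes the states prepared with $O(\log n)$ local non-Gaussian gates. It does not include Gaussian rank two: for even $n\ge4$, no Gaussian unitary empties even one mode of $|0^n\rangle+|1^n\rangle$.

For the analogous notion of stabilizer rank, Arunachalam and Dutt [2] repeatedly find and subtract a state that correlates with the residual. For Gaussian states that route would need an agnostic learner working at inverse-polynomial fidelity. To our knowledge, no algorithm polynomial in both $n$ and $1/\epsilon$ was known for Gaussian rank $k\ge2$.

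The classical counterpart of the problem, learning a mixture of $k$ Gaussian distributions without separation, was solved by Kalai, Moitra and Valiant [11] for $k=2$. Moitra and Valiant [15] and Belkin and Sinha [19] solved it for every fixed $k$. We follow the plan of [15].

### 1.2 Main Results

Our algorithms measure one copy at a time. Their running time counts copies, quantum gates and classical arithmetic, and they succeed with probability at least $0.99$.

**Theorem 1.** *Fix $k$. Given copies of any $n$-mode state $\rho$ of Gaussian rank at most $k$, one can compute, in time polynomial in $n$ and $1/\epsilon$, a density matrix $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$. The output has the form $\sum_{s,t}z_{st}\,b_sb_t^\dagger$, where each $b_t$ is obtained from one of $k$ explicit Gaussian states by exciting $O_k(1)$ modes.*

Each $b_t$ is itself Gaussian, so the matrix entries and correlation functions of $\hat\rho$ can be computed in polynomial time. However, the Gaussian rank of $\hat\rho$ may exceed $k$. This can be avoided when the weight is bounded.

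**Theorem 2.** *Fix $k$. If $\rho$ has a representation with $k$ terms and weight at most $W$, then in time polynomial in $n$, $W$ and $1/\epsilon$ one can compute a state $\hat\rho$ of Gaussian rank at most $k$ with $\|\hat\rho-\rho\|_1\le\epsilon$.*

The degrees of these polynomials grow quickly with $k$. We have not tried to reduce them, and we do not show that they must grow.

### 1.3 Applications

The algorithm of Theorem 2 checks its own answer, so it is also a tester. The proof is at the end of Section 7.

**Corollary 3.** *Fix $k$. In time polynomial in $n$, $W$ and $1/\epsilon$ one can distinguish states that have a $k$-term representation of weight at most $W$ from states that are $\epsilon$-far from every state of Gaussian rank at most $k$.*

The second application is to dynamics.

**Corollary 4.** *Fix $k$, and let the unitary $U$ be a linear combination of $k$ parity-preserving Gaussian unitaries. Given black-box access to $U$, one can compute in time $\mathrm{poly}(n,1/\epsilon)$ a description of an operator $\hat U$ with $\min_\theta 2^{-n/2}\|\hat U-e^{i\theta}U\|_F\le\epsilon$.*

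*Proof.* Let $\Omega$ be a Gaussian state of $2n$ modes whose first $n$ modes are maximally mixed. The map $X\mapsto(X\otimes I)\Omega$ is a bijective isometry for the normalized Frobenius norm. The image of $U$ has Gaussian rank at most $k$. Apply Theorem 1 with error $\epsilon^2/4$ and take the top eigenvector of the output. ∎

### 1.4 Comparing Mixtures to Superpositions

The classical algorithm rests on three facts, and each fails here.

1. *Distinct components are identifiable.* Every state $\alpha|00\rangle+\beta|11\rangle$ is Gaussian, so even two orthogonal components may be impossible to recover from their sum. We show that a component can be isolated once it differs from the others in *many* modes. This is why our window involves rank.

2. *Close components can be replaced by one.* Let $\omega=\sum_j a_{2j-1}^\dagger a_{2j}^\dagger$, where the $a_j^\dagger$ are the standard creation operators. The vector $t^{-1}(e^{t\omega}-1)|0^n\rangle$ has Gaussian rank two. As $t\to0$ both components tend to $|0^n\rangle$, while the vector tends to $\omega|0^n\rangle$, which is orthogonal to $|0^n\rangle$. We replace a cluster by a bounded number of excitations of one of its members.

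3. *Moments of bounded order determine the answer.* The orthogonal states $|0^n\rangle\pm|1^n\rangle$ have the same correlations of every order below $n$. We use moments only to locate the clusters, and then measure their interference directly.

Several of our tools have classical precedents besides [15]. Karnin and Shpilka [12] cluster by rank distance to reconstruct arithmetic circuits. Liu and Moitra [13] remove Gaussian components with differential operators. Bakshi *et al.* [4] recover covariances up to low rank from slices of a moment tensor. We also use the barycentric spanners of Awerbuch and Kleinberg [3].

## 2 Outline and Definitions

The algorithm has the following form.

1. Estimate all correlations of bounded order.
2. From them, build a polynomial-size list of Gaussian states. For each non-negligible cluster of components, some state on the list nearly agrees with that cluster outside a bounded number of modes.
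3. For each choice of at most $k$ states from the list, estimate $\rho$ on the span of their low excitations. Keep the best estimate.
4. For Theorem 2, find the few modes on which each cluster is nontrivial, and search over the Gaussian states of those modes.

Windows and peeling appear only in the analysis of these steps.

### 2.1 Definitions

We have
$$\gamma(v)\gamma(w)+\gamma(w)\gamma(v)=v^Tw,\qquad \gamma(v)^\dagger=\gamma(\bar v),\qquad \|\gamma(v)\|\le\|v\|.$$
A *word* of length $s$ is a product of $s$ operators $\gamma(v)$ with $\|v\|\le1$. Words are contractions. For $S\subseteq[2n]$, let $\gamma_S$ be the ordered product of the $\gamma_a$ with $a\in S$.

Let $g$ be Gaussian and let $v_1,\dots,v_n$ be an orthonormal basis of $L_g$. The operators $a_j=\gamma(v_j)$ are the annihilation operators of $n$ modes. For $S\subseteq[n]$, write $a_S^\dagger$ for the ordered product of the $a_j^\dagger$ with $j\in S$, and $a_S$ for its adjoint. The vectors $a_S^\dagger g$ form an orthonormal basis of $\mathcal H$.

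**Definition 2.** The $j$-th *layer* over $g$ is the span of the vectors $a_S^\dagger g$ with $|S|=j$. The sum of layers $0,\dots,m$ is denoted $E_m(g)$.

Each $\gamma(v)$ maps $E_m(g)$ into $E_{m+1}(g)$. If $v\in L_g$, it maps $E_m(g)$ into $E_{m-1}(g)$, where $E_{-1}(g)=0$. We use the same notation after tensoring with $\mathbb C^k$, with operators acting on the first factor.

**Definition 3.** For a vector $\Phi$, let $Q(\Phi)_{ab}=\frac12\langle\Phi,\gamma_a\gamma_b\Phi\rangle$. Thus $v^\dagger Q(\Phi)v=\|\gamma(v)\Phi\|^2$.

For Gaussian $g$, the matrix $Q_g=Q(g)$ is the orthogonal projector onto $L_g^\perp=\overline{L_g}$. In particular $\overline{Q_g}=I-Q_g$.

**Definition 4.** Write $X\approx_{r,\delta}Y$ if $X-Y$ is the sum of a matrix of rank at most $r$ and a matrix of operator norm at most $\delta$. Gaussian states $g,h$ are *$(r,\delta)$-close* if $Q_g\approx_{r,\delta}Q_h$, and *$(r,\delta)$-far* otherwise.

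Both parameters add along a chain of such relations.

Assume $\epsilon\le1/2$. Put $N=2n/\epsilon$ for Theorem 1 and $N=2nW/\epsilon$ for Theorem 2, so that $N\ge4$.

We may assume that any two $g_i$ of the same parity have nonzero overlap. An arbitrarily small perturbation achieves this (Appendix E), and it changes the output distribution of our algorithms by an arbitrarily small amount. To absorb that change we prove the theorems with error $\epsilon/2$ and failure probability $0.005$.

## 3 Windows and Clusters

We first find a scale at which every pair of components is either very close or clearly far. This is the window argument of [15] with two parameters. The proofs for this section are in Appendix A.

**Lemma 5 (Window).** *Let $F:\mathbb N\to\mathbb N$ satisfy $F(r)\ge2r+2$. There are integers $r\ge0$ and $p\ge1$, bounded in terms of $k$ and $F$ alone, and a partition of $g_1,\dots,g_k$ into clusters, such that with $\Delta=N^{-p}$:*

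1. *states in the same cluster are $(r,\Delta^{F(r)})$-close;*
2. *states in different clusters are $(F(r),\Delta)$-far.*

The next lemma merges a cluster. Its error is relative to the norm of the sum, however much the terms cancel.

**Lemma 6 (Merging).** *Let $\Phi=\sum_i g_i\otimes c_i$ have at most $k$ terms, with each $g_i$ Gaussian and $(r,\delta)$-close to a Gaussian state $h$. Then*
$$\mathrm{dist}\big(\Phi,\,E_{kr+2^k}(h)\big)\le N^{2^k}\delta\,\|\Phi\|.$$

**Choice of constants.** From now on $r$, $\Delta$ and the clusters are those of Lemma 5. For a cluster $C$, put $\Psi_C=\sum_{i\in C}g_i\otimes c_i$ and pick a member $h_C$.

We fix three quantities in order: an integer $q=q(k,r)$, then $F=F(k,r)$, and finally an integer $A=A(k)$. Each needs only to be large in terms of $k$, $r$ and the earlier ones. In addition, $A$ must be large in terms of $p$. We choose $A$ to serve all of the finitely many pairs $(r,p)$ that Lemma 5 can return. The algorithm uses only $A$.

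The symbol $O_r(1)$ denotes a quantity bounded in terms of $k$ and $r$. It never depends on $q$, $F$ or $p$. Since $\Delta\le1/N$, factors $N^{O_r(1)}$ are absorbed into $\Delta^{-O_r(1)}$.

Put $\eta=\Delta^q$. Call a cluster *heavy* if $\|\Psi_C\|\ge\eta$.

## 4 Polynomially Robust Isolation

In this section we show that a short word turns $\Psi$ into a single Gaussian state, at only a polynomial loss in norm. Annihilation operators take the place of deconvolution in [15]. The two lemmas are proved in Appendix B.

**Lemma 7 (Leading layer).** *Let $\Phi\in E_m(g)$ have layers $\Phi_0,\dots,\Phi_m$, and let $0<\theta\le1/2$. There is a $j$ with*
$$\|\Phi_j\|\ge\frac{\theta^m}{m+1}\|\Phi\|\qquad\text{and}\qquad\|\Phi_l\|\le\theta^{\,l-j}\|\Phi_j\|\quad\text{for all }l>j.$$

**Lemma 8 (Peeling).** *Let $m=2^k(D+1)$ and $0<\Delta\le1/2$. Let $h_1,\dots,h_\ell$, with $\ell\le k$, be pairwise $(2m,\Delta)$-far, and let $\Phi_i\in E_D(h_i)$. For each $i$ there is a word $Z$ of length at most $m$ such that*
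$$Z\Phi_j=0\ \ (j\ne i),\qquad Z\Phi_i\in E_m(h_i),\qquad \|Z\Phi_i\|\ge\Delta^{O_{k,D}(1)}\|\Phi_i\|.$$
*In particular $\|\Phi_i\|\le\Delta^{-O_{k,D}(1)}\big\|\sum_j\Phi_j\big\|$.*

**Proposition 9.** *Every cluster satisfies $\|\Psi_C\|\le\Delta^{-O_r(1)}$. If $C$ is heavy, there are a word $Z$ of length $O_r(1)$ and a vector $u\in\mathbb C^k$ with*
$$\|u\|\ge\eta^{O_r(1)},\qquad \|Z\Psi-h_C\otimes u\|\le\eta\|u\|.$$

*Proof.* Let $D=kr+2^k$, and let $\Phi_C$ be the projection of $\Psi_C$ onto $E_D(h_C)$. Put $\mu=\max_C\|\Psi_C\|$. By Lemma 6,
$$\|\Psi_C-\Phi_C\|\le\Delta^{F-2^k}\|\Psi_C\|.$$
For large $F$, Lemma 8 applies to the $h_C$ and gives
$$\mu\le\Delta^{-O_r(1)}\big(1+k\Delta^{F-2^k}\mu\big).$$
For large $F$ the term containing $\mu$ on the right is at most $\mu/2$. This proves the first claim, and it gives
$$\Big\|\Psi-\sum_C\Phi_C\Big\|\le\Delta^{F-O_r(1)}.\tag{1}$$

Now let $C$ be heavy. Let $Z_1$ be its word from Lemma 8, and put $\Theta=Z_1\Phi_C\in E_m(h_C)$. Then $\|\Theta\|\ge\eta^{O_r(1)}$. Apply Lemma 7 with $\theta=\eta N^{-m}/4$ to obtain a layer $j$.

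Write $\Theta_j=\sum_{|S|=j}a_S^\dagger h_C\otimes u_S$, and choose $S$ so that $u=u_S$ has the largest norm. Then
$$\|u\|\ge N^{-m}\|\Theta_j\|\ge\eta^{O_r(1)}.$$
The operator $a_S$ kills the layers below $j$ and maps $\Theta_j$ to $h_C\otimes u$. The layers above $j$ have total norm at most $2\theta\|\Theta_j\|\le\eta\|u\|/2$. For large $F$, the error (1) is also at most $\eta\|u\|/2$. So $Z=a_SZ_1$ has the required properties. ∎

## 5 Slice Pursuit

### 5.1 Outline

If we knew the word $Z$ of Proposition 9, we could read $Q_{h_C}$ from the moments of $\rho$. But $Z$ has order $n$ continuous parameters, so we cannot search for it.

The way around this is that $Q(Z\Psi)$ depends on $Z$, up to a matrix of bounded rank, only through the $k^2$ numbers $\langle g_j,Z^\dagger Zg_i\rangle$. Those numbers can be reproduced by a combination of $k^2$ monomials $\gamma_S$, and such combinations can be enumerated. An error of bounded rank does no harm, by Lemma 6.

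### 5.2 Slices

**Definition 5.** The *slice* of an operator $Y$ is the matrix $M(Y)_{ab}=\frac12\mathrm{tr}(\rho\,Y\gamma_a\gamma_b)$.

The first lemma is a form of the generalized Wick theorem of Balian and Brézin [5]. Both lemmas are proved in Appendix C.

**Lemma 10.** *Let $Y$ be an even polynomial in $\gamma(v_1),\dots,\gamma(v_s)$. If $\langle g_j,Yg_i\rangle=0$ for all $i,j$, then $M(Y)$ has rank at most $k^2s$.*

**Lemma 11 (Rounding).** *From any $2n\times2n$ matrix $X$ one can compute in polynomial time a Gaussian state $\hat h$ with the following property. If $h$ is Gaussian and $X\approx_{r,\delta}Q_h$, then $\hat h$ is $(12r,2\delta)$-close to $h$.*

> **Algorithm 1. SLICE PURSUIT**
>
> 1. Estimate $\mathrm{tr}(\rho\gamma_S)$ to within $N^{-3A}$ for every $|S|\le A+2$. This gives estimates $\hat M(\gamma_S)$ for $|S|\le A$.
> 2. Enumerate all sets $S_1,\dots,S_{k^2}$ of even size at most $A$, and all $\beta_1,\dots,\beta_{k^2}\in N^{-3A}(\mathbb Z+i\mathbb Z)$ of modulus at most $N^A$.
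> 3. For each choice, round $\sum_j\beta_j\hat M(\gamma_{S_j})$ by Lemma 11. Output the list of all resulting states.

Each $\gamma_S$ is a Pauli operator up to a phase. So Step 1 succeeds with probability at least $0.999$ using $N^{O_k(1)}$ copies, by Hoeffding's inequality. The list has size $N^{O_k(1)}$.

**Theorem 12.** *Suppose Step 1 succeeds. There is $r'=O_r(1)$ such that, for each heavy cluster $C$, the list contains a state $\hat h_C$ that is $(r',9\eta)$-close to every member of $C$.*

*Proof.* Take $Z=\gamma(v_1)\cdots\gamma(v_s)$ and $u$ from Proposition 9. By Definition 3,
$$\big\|\,\|u\|^{-2}Q(Z\Psi)-Q_{h_C}\big\|\le3\eta.\tag{2}$$

If $x^Tv_l=y^Tv_l=0$ for all $l$, then $\gamma(x)\gamma(y)$ commutes with $Z$. For such $x,y$ we get $x^TQ(Z\Psi)y=x^TM(Z^\dagger Z)y$. Hence
$$\mathrm{rank}\big(Q(Z\Psi)-M(Z^\dagger Z)\big)\le2s.\tag{3}$$

Expand $Z^\dagger Z=\sum_S\alpha_S\gamma_S$. The sets $S$ have even size at most $2s$, and $\sum_S|\alpha_S|\le n^s$. For an operator $Y$ let
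$$w(Y)=\big(\langle g_j,Yg_i\rangle\big)_{i,j}\in\mathbb C^{k^2}.$$
Among the vectors $w(\gamma_S)$ for these sets $S$, choose a basis $w(\gamma_{S_j})$ of their span with maximal volume. By Cramer's rule, every $w(\gamma_S)$ has coordinates of modulus at most $1$ in this basis. Therefore
$$w(Z^\dagger Z)=\sum_j\lambda_jw(\gamma_{S_j}),\qquad|\lambda_j|\le n^s,$$
with at most $k^2$ terms.

The operator $Z^\dagger Z-\sum_j\lambda_j\gamma_{S_j}$ is an even polynomial in at most $2s(k^2+1)$ operators $\gamma(v)$. By Lemma 10 its slice has rank $O_r(1)$. Together with (2) and (3), this gives
$$Q_{h_C}\approx_{O_r(1),\,3\eta}\sum_j\beta_jM(\gamma_{S_j}),\qquad \beta_j=\lambda_j\|u\|^{-2},\qquad|\beta_j|\le\eta^{-O_r(1)}.$$

For large $A$, Step 2 tries these sets together with the grid points nearest to the $\beta_j$. The grid and estimation errors add at most $\eta$ in norm. By Lemma 11 the resulting state is $(O_r(1),8\eta)$-close to $h_C$. Finally, $h_C$ is $(r,\eta)$-close to every member of $C$. ∎

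## 6 Fitting

It remains to estimate $\rho$ on the span of a known family of Gaussian states $b_1,\dots,b_T$. Put $\tau=N^{-A}$, and let $V$ be the matrix with columns $b_t$.

> **Algorithm 2. FIT**
>
> 1. From the Gram matrix $V^\dagger V$, find the left singular vectors of $V$ with singular value at least $\tau$. Let $P$ project onto their span.
> 2. Compute a Hermitian estimate of $P\rho P$, supported on that span, with error at most $\tau$ in trace norm. Its trace is the *score* of the family.
> 3. Keep the largest positive eigenvalues of the estimate, at most $k$ of them, and normalize. Output the result, or $b_1b_1^\dagger$ if there are none.

Call the family *$\zeta$-good* if $\tau\le\zeta^2$ and there are $x_t\in\mathbb C^k$ with
$$\Big\|\Psi-\sum_tb_t\otimes x_t\Big\|\le\zeta,\qquad \Big(\sum_t\|x_t\|^2\Big)^{1/2}\le\zeta/\tau .$$

The following lemma is proved in Appendix D.

**Lemma 13.** *FIT can be run on $N^{O_k(1)}$ families of size $N^{O_k(1)}$ in time $N^{O_k(1)}$, with total failure probability at most $0.001$. Suppose one family is $\zeta$-good, where $\zeta\le1/20$. Then its score is at least $1-5\zeta^2$. Both its output and the output with the highest score are within $20\zeta$ of $\rho$ in trace norm.*

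*Proof of Theorem 1.* Run SLICE PURSUIT. For each $D\le A$ and each choice of at most $k$ states $\hat h$ from the list, run FIT on the family of all $a_S^\dagger\hat h$ with $|S|\le D$. Here each $\hat h$ is excited in its own modes. Return the output with the highest score. All this takes time $N^{O_k(1)}$.

Consider the run that uses the states $\hat h_C$ of Theorem 12 and $D=D'$, where $D'=kr'+2^k$. We call it the *correct run*. For heavy $C$, let $\Phi'_C$ be the projection of $\Psi_C$ onto $E_{D'}(\hat h_C)$. By Lemma 6 and Proposition 9,
$$\|\Psi_C-\Phi'_C\|\le 9N^{2^k}\eta\|\Psi_C\|\le\Delta^{q-O_r(1)}.\tag{4}$$
The clusters that are not heavy have total norm at most $k\eta$. So for some $c=O_r(1)$,
$$\Big\|\Psi-\sum_{C\text{ heavy}}\Phi'_C\Big\|\le\zeta:=\Delta^{q-c}.\tag{5}$$

The coefficients of $\Phi'_C$ in the orthonormal basis $a_S^\dagger\hat h_C$ have norm at most $\|\Psi_C\|\le\Delta^{-O_r(1)}$. Thus, for large $A$, the family of the correct run is $\zeta$-good. For large $q$ we have $\zeta\le N^{-4}$. By Lemma 13 the error is at most $20N^{-4}\le\epsilon/2$. ∎

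## 7 Inside the Clusters

Theorem 1 describes each cluster as a whole. We now split each cluster back into Gaussian states. When the weight is bounded, a cluster occupies only boundedly many modes over $\hat h_C$. We find those modes from two-point correlations, as in [14].

> **Algorithm 3. PROPER LEARNER**
>
> 1. Run the algorithm of Theorem 1.
> 2. For each run of FIT, take a purification $\hat\Psi\in\mathcal H\otimes\mathbb C^k$ of its output. Write it as a sum of vectors $\hat\Phi\in E_D(\hat h)$, one for each state $\hat h$ of that run.
> 3. For each $\hat\Phi$, diagonalize the form $v\mapsto\|\gamma(v)\hat\Phi\|^2$ on $L_{\hat h}$. Call all modes *frozen* except the $D$ with the largest eigenvalues.
> 4. For each $\hat\Phi$, add to a second list a $\tau$-net of the Gaussian states whose frozen modes are empty.
> 5. With fresh copies, run FIT on every $k$-tuple from the second list. Return the output with the highest score.

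The states in Step 4 are Gaussian states of at most $A$ modes. Each net therefore has size $N^{O_k(1)}$, and the algorithm runs in polynomial time. Its output has Gaussian rank at most $k$.

*Proof of Theorem 2.* Consider the correct run. Its output is within $20\zeta$ of $\rho$. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, we have $\|\hat\Psi-\Psi\|\le\sqrt{20\zeta}$ after applying a unitary of $\mathbb C^k$ to the $c_i$. That unitary changes none of the norms above.

Write $\hat\Psi=\sum_{C\text{ heavy}}\hat\Phi_C$ as in Step 2. By (5),
$$\Big\|\sum_{C\text{ heavy}}(\hat\Phi_C-\Phi'_C)\Big\|\le\zeta+\sqrt{20\zeta}.$$
By Lemma 5 and Theorem 12, the states $\hat h_C$ are pairwise $(F-2r',\Delta/2)$-far. So for large $F$, Lemma 8 applies to the vectors $\hat\Phi_C-\Phi'_C\in E_{D'}(\hat h_C)$. Combining it with (4) gives
$$\|\hat\Phi_C-\Psi_C\|\le\xi:=\Delta^{q/2-c'}$$
for some $c'=O_r(1)$. Since $W\le N$, we may take $c'$ large enough that $9\eta W\le\xi$.

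Each $g_i$ in $C$ is $(r',9\eta)$-close to $\hat h_C$. Hence there is a subspace of $L_{\hat h_C}$, of codimension at most $kr'\le D'$, whose unit vectors $v$ satisfy
$$\|\gamma(v)g_i\|=\|Q_{g_i}v\|\le9\eta\qquad(i\in C).$$
For these $v$ we get $\|\gamma(v)\Psi_C\|\le9\eta W\le\xi$, and so $\|\gamma(v)\hat\Phi_C\|\le2\xi$. By the min-max principle, every frozen mode satisfies $\|a_j\hat\Phi_C\|\le2\xi$. It follows that $\|a_j\Psi_C\|\le3\xi$.

Let $\Pi_C=\prod_{j\text{ frozen}}a_ja_j^\dagger$ be the projector that requires the frozen modes to be empty. Then
$$\|\Psi_C-\Pi_C\Psi_C\|^2\le\sum_{j\text{ frozen}}\|a_j\Psi_C\|^2\le9n\xi^2.$$
Since $\Pi_C$ is a word, $\Pi_Cg_i$ is a multiple of a Gaussian state (Appendix E). Its norm is at most $1$ and its frozen modes are empty.

Replace each of these Gaussian states by a nearest point of the net. We obtain at most $k$ states of the second list and a combination of them, of weight at most $W$, whose distance from $\Psi$ is at most
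$$k\eta+3k\sqrt n\,\xi+W\tau.$$
For large $q$ and $A$ this is at most $N^{-4}$. So some $k$-tuple is $N^{-4}$-good, and Lemma 13 completes the proof. ∎

*Proof of Corollary 3.* Run Algorithm 3 and accept if the highest score in Step 5 is at least $1-N^{-4}$. In the first case, Lemma 13 gives a score of at least $1-5N^{-8}$, so we accept.

The running time and the accuracy of the scores hold for arbitrary $\rho$. If we accept, then $\mathrm{tr}(P\rho)\ge1-2N^{-4}$ for a projector $P$ whose range lies in the span of $k$ Gaussian states. The normalization of $P\rho P$ is then within $5N^{-2}<\epsilon$ of $\rho$. ∎

## 8 Conclusions

For every fixed $k$, states of Gaussian rank $k$ can be learned in polynomial time with no further assumption. The main remaining question is the dependence on $k$. Classical simulation is polynomial in $k$, and we do not know whether learning is possible even in time $f(k)\,\mathrm{poly}(n,1/\epsilon)$.

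We also do not know whether the dependence on $W$ in Theorem 2 is needed. It would disappear if every state of Gaussian rank $k$ were $\epsilon$-close to one with $k$ terms and weight $(n/\epsilon)^{O_k(1)}$. Finally, our components are pure. We have not treated mixtures of thermal Gaussian states.

## A Windows and Clusters

*Proof of Lemma 5.* Put $r_0=0$ and $r_{j+1}=F(r_j)$. Put $p_{k^2}=1$ and $p_j=p_{j+1}r_{j+1}$ for $j<k^2$. Let $R_j$ be the relation "$(r_j,N^{-p_j})$-close" on $\{1,\dots,k\}$.

Each $R_j$ is reflexive and symmetric. We have $r_{j+1}\ge2r_j$ and $N^{-p_{j+1}}\ge2N^{-p_j}$, so
$$R_j\subseteq R_j\circ R_j\subseteq R_{j+1}.$$
There are $k^2+1$ relations, each a nonempty set of at most $k^2$ pairs. Hence $R_j=R_{j+1}$ for some $j$, and this relation is transitive. Take its classes as the clusters, with $r=r_j$ and $p=p_{j+1}$. ∎

*Proof of Lemma 6.* For each $i$, write $Q_{g_i}-Q_h$ as a matrix of rank at most $r$ plus a matrix of norm at most $\delta$. Let $L'$ be the intersection of $L_h$ with the kernels of the low-rank parts. Then $L'$ has codimension at most $kr$ in $L_h$. Every unit vector of $L'$ is within $\delta$ of its projection onto each $L_{g_i}$.

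Choose the modes of $h$ by extending an orthonormal basis of $L'$. Let $m=2^k-1$, and let $S$ be a set of $m$ modes from $L'$. Reading from the right, divide the factors of $a_S$ into blocks of lengths $1,2,\dots,2^{k-1}$. For each term $g_i$ of $\Phi$, replace each vector in block $i$ by its projection onto $L_{g_i}$. This gives a word $Z$ with $\|Z-a_S\|\le m\delta$.

The blocks before block $i$ send $g_i$ into $E_{2^{i-1}-1}(g_i)$, and block $i$ kills that space. Hence $Z\Phi=0$ exactly, whatever the coefficients are. Therefore
$$\|a_S\Phi\|\le m\delta\|\Phi\|.$$

A basis vector outside $E_{kr+2^k}(h)$ has at least $m$ occupied modes from $L'$. So
$$\mathrm{dist}\big(\Phi,E_{kr+2^k}(h)\big)^2\le\sum_S\|a_S\Phi\|^2\le n^mm^2\delta^2\|\Phi\|^2 .$$
The lemma follows because $mn^{m/2}\le(2n)^m\le N^{2^k}$. ∎

## B Polynomially Robust Isolation

*Proof of Lemma 7.* Choose $j$ to maximize $\theta^{-j}\|\Phi_j\|$. Then $\|\Phi_l\|\le\theta^{\,l-j}\|\Phi_j\|$ for every $l$, and both claims follow. ∎

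The next claim says that an annihilator of a far state can be applied without losing much of a given vector.

**Claim 14.** *Let $g$ and $h$ be $(2m,\Delta)$-far, with $\Delta\le1/2$, and let $\Phi\in E_m(g)$. There is a unit vector $v\in L_h$ with $\|\gamma(v)\Phi\|\ge\Delta^{O_m(1)}\|\Phi\|$.*

*Proof.* Let $T=Q_g(I-Q_h)$. Then $\overline T=(I-Q_g)Q_h$, so $Q_g-Q_h=T-\overline T$. Since $g$ and $h$ are far, $T$ has at least $m+1$ singular values above $\Delta/2$. So there are unit vectors $v_0,\dots,v_m\in L_h$ and orthonormal vectors $w_0,\dots,w_m\in\overline{L_g}$ with
$$Q_gv_i=\sigma_iw_i,\qquad\sigma_i>\Delta/2.$$

Apply Lemma 7 with $\theta=\Delta/(4(m+1))$ to obtain a layer $j$. The $\gamma(w_i)$ are the creation operators of $m+1$ modes over $g$, and in layer $j$ at most $j\le m$ of them are occupied. Hence
$$\sum_i\|\gamma(w_i)\Phi_j\|^2\ge\|\Phi_j\|^2 .$$
Choose $i$ with $\|\gamma(w_i)\Phi_j\|\ge\|\Phi_j\|/(m+1)$. Layer $j+1$ of $\gamma(v_i)\Phi$ equals
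$$\sigma_i\gamma(w_i)\Phi_j+\gamma(v_i-Q_gv_i)\Phi_{j+2}.$$
Its norm is at least $(2\theta-\theta^2)\|\Phi_j\|\ge\theta^{m+1}\|\Phi\|/(m+1)$. ∎

*Proof of Lemma 8.* We remove the indices $j\ne i$ one at a time. Suppose the word built so far has length $s$. It maps each $\Phi_j$ into $E_{D+s}(h_j)$. Any further $D+s+1$ factors $\gamma(v)$ with $v\in L_{h_j}$ kill the image of $\Phi_j$. Choose these factors successively by Claim 14, applied to the current image of $\Phi_i$.

Each round doubles $D+s+1$. So throughout, $s\le m$ and the image of $\Phi_i$ lies in $E_m(h_i)$. Each of the at most $m$ factors retains at least a fraction $\Delta^{O_m(1)}$ of its norm.

The last assertion holds because $Z\Phi_i=Z\sum_j\Phi_j$ and $Z$ is a contraction. ∎

## C Slice Pursuit

*Proof of Lemma 10.* The bilinear form $x^TM(Y)y$ is a linear combination of the $k^2$ forms
$$\langle g_j,Y\gamma(x)\gamma(y)g_i\rangle .$$
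It suffices to show that each has rank at most $s$. If $g_i$ and $g_j$ have opposite parity, the form is zero. Otherwise $\langle g_j,g_i\rangle\ne0$.

Suppose $v\in L_{g_i}\cap\overline{L_{g_j}}$. Then $\gamma(v)g_i=0$ and $\gamma(v)^\dagger g_j=0$, so
$$\|v\|^2\langle g_j,g_i\rangle=\big\langle g_j,\big(\gamma(v)\gamma(\bar v)+\gamma(\bar v)\gamma(v)\big)g_i\big\rangle=0.$$
Thus $v=0$, and $\mathbb C^{2n}=L_{g_i}\oplus\overline{L_{g_j}}$. Write $y=y^++y^-$ accordingly.

Impose the $s$ linear conditions $v_l^Ty^-=0$ on $y$. Then $\gamma(y^-)$ commutes with $Y$. Using $\gamma(y^+)g_i=0$ and $\gamma(y^-)^\dagger g_j=0$, we get for every $x$
$$\langle g_j,Y\gamma(x)\gamma(y)g_i\rangle=(x^Ty^-)\langle g_j,Yg_i\rangle-\langle g_j,\gamma(y^-)Y\gamma(x)g_i\rangle=0 .\qquad∎$$

*Proof of Lemma 11.* We have $Q_h=\frac12I+iB_h$, where $B_h$ is real and antisymmetric with all singular values equal to $\frac12$. Let $B$ be the antisymmetric part of the entrywise imaginary part of $X$. Each of these two operations at most doubles rank and does not increase norm. So $B\approx_{4r,\delta}B_h$.

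Compute the real normal form
$$B=K\,\bigoplus_j\begin{pmatrix}0&\lambda_j\\-\lambda_j&0\end{pmatrix}K^T,\qquad K\text{ orthogonal},\quad\lambda_j\ge0 .$$
Replace every $\lambda_j$ by $\frac12$ to obtain $\hat B$. Then $\frac12I+i\hat B=Q_{\hat h}$ for a Gaussian state $\hat h$.

By Weyl's inequalities, all but $8r$ singular values of $B$ lie within $\delta$ of $\frac12$. Hence $\hat B\approx_{8r,\delta}B$, and so $\hat B\approx_{12r,2\delta}B_h$. ∎

## D Fitting

*Proof of Lemma 13.* Let the circuit $U_t$ prepare $b_t$ from $|0^n\rangle$. To estimate $\langle b_s,\rho b_t\rangle$, take an ancilla in the state $|+\rangle$. Controlled on it, apply $U_s^\dagger$ or $U_t^\dagger$ to a copy of $\rho$. Then measure $|0^n\rangle\langle0^n|$ together with the Pauli $X$ or $Y$ operator of the ancilla. The two expectations are, up to sign, the real and imaginary parts of $\langle b_s,\rho b_t\rangle$.

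Estimate all entries of $V^\dagger\rho V$ to within $\tau^3/T^2$, where $T$ is the size of the family. The retained left singular vectors have the form $Vf/\sigma$, with the $f$ orthonormal and $\sigma\ge\tau$. So we obtain $P\rho P$ to within $\tau$ in trace norm. Hoeffding's inequality and a union bound give the running time and the failure probability.

For a $\zeta$-good family, $\|(I-P)V\|\le\tau$ implies $\|(I-P)\Psi\|\le2\zeta$. Hence $\mathrm{tr}(P\rho)\ge1-4\zeta^2$, and the score is at least $1-5\zeta^2$. So both this family and the one with the highest score have $\mathrm{tr}(P\rho)\ge1-\kappa$, where $\kappa=6\zeta^2$.

For either family,
$$\|\rho-P\rho P\|_1\le2\|(I-P)\Psi\|\le2\sqrt\kappa .$$
Estimation adds at most $\tau$. The matrix $P\rho P$ is positive of rank at most $k$, so by Mirsky's inequality the truncation in Step 3 adds at most $\tau$. Normalization adds at most $\kappa+2\tau$. The total is at most $7\sqrt\kappa\le20\zeta$. ∎

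## E Basic Properties of Gaussian States

We use the following standard facts; see [7, 9, 10, 17].

1. Up to phase, Gaussian states correspond bijectively to real antisymmetric matrices $B$ with all singular values $\frac12$, through $Q_g=\frac12I+iB$. The basis vectors $a_S^\dagger g$ are Gaussian.

2. Every Gaussian state has even or odd parity, and even polynomials in the $\gamma_a$ preserve parity. Up to phase, the Gaussian states of one parity form a single orbit of $SO(2n)$, which is a connected real-analytic manifold. So those orthogonal to a given one of the same parity form a nowhere dense set. This justifies the perturbation in Section 2.1.

3. From $Q_g$ one can compute in polynomial time a circuit of $O(n^2)$ Gaussian gates that prepares $g$. We take the phase of $g$ to be the one this circuit produces. Inner products of such states, with their phases, can be computed in classical polynomial time.

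4. A word maps a Gaussian state to a multiple of a Gaussian state. Indeed $\gamma(v)g=\gamma(Q_gv)g$, which is a multiple of $a_1^\dagger g$ for a suitable choice of modes.
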